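# Optimal Scenario Approximation of Lipschitz Convex Expectations: Increments, Solutions, and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the expectation of a random convex 1-Lipschitz function on $\Re^n$. We replace $f$ by a weighted average of $k$ realizations, chosen with knowledge of the distribution. For every $k$ and every prescribed $r\in(0,1]$, we determine the smallest worst-case error in the increments of $f$ over distances at most $r$ in a fixed cube, up to constants depending only on $n$. It follows that one set of $k$ scenarios locates the solutions of all problems $\min(f+\psi)$ on the cube that have quadratic growth with a fixed constant. The error is $O(k^{-(n+3)/(3n+1)})$ for $n\le5$ and $O(\sqrt{\log k/k})$ for $n\ge6$. These orders are optimal when $\psi$ may be nonconvex. For $n\ge5$, they are already optimal for the proximal mapping. Thus, in the worst case, scenario selection improves the Monte Carlo exponent $1/2$ for uniform approximation of the proximal mapping if and only if $n\le4$.

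**Key Words.** Stochastic programming, scenario reduction, proximal mapping, quadratic growth, discrepancy.

## 1. Introduction

We are concerned with the stochastic program

$$\min\{f(x)+\psi(x):x\in X\},\qquad f(x)=\int_\Omega F(x,\omega)\,\mathscr P(d\omega),\tag{1}$$

where $X=[-1,1]^n$, $\mathscr P$ is a probability measure, and $\psi:X\to\Re\cup\{\infty\}$ collects the deterministic costs and constraints. Our only assumption on the integrand is the following:

(A) $F(\cdot,\omega)$ is convex and 1-Lipschitz on $\Re^n$ for every $\omega$, and $F(x,\cdot)$ is integrable for every $x$.

No regularity in $\omega$ and no bound on the dimension of $\Omega$ are required. A *$k$-scenario approximation* of $f$ is a function

$$f_k(x)=\sum_{i=1}^kp_iF(x,\omega_i),\qquad \omega_i\in\Omega,\quad p_i\ge0,\quad\sum_{i=1}^kp_i=1.\tag{2}$$

Birge, Qi, and Wei (Ref. 1) analyzed accelerated proximal point methods in which the objective is replaced by a new approximation at each iteration. For stochastic programs, they suggested $k$-point integration rules, assuming that the integrand has bounded Hardy–Krause variation. They did not determine how accurate such rules can be. The error term in their basic estimate (Ref. 1, Lemma 2.1) is the increment of $f_k-f_{k+1}$ between two points. Increments also govern the stability of solutions: under quadratic growth, the solution error is controlled by the Lipschitz constant of $f-f_k$; see Shapiro (Ref. 2).

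We therefore study

$$\operatorname{osc}(g,r)=\sup\{|g(x)-g(x')|:x,x'\in X,\ \|x-x'\|\le r\}$$

and the minimax error

$$e_n(k,r)=\sup_{(\Omega,\mathscr P,F)}\ \inf_{f_k}\ \operatorname{osc}(f-f_k,r),\tag{3}$$

where the supremum is taken under (A) and the infimum over all functions (2).

Much of the work on choosing scenarios uses the geometry of $\Omega$, through probability metrics (Ref. 3) or quasi-Monte Carlo rules (Ref. 4). Henrion and Römisch (Ref. 5) instead formulated scenario generation as a best approximation problem for the expected recourse function, and (3) follows their point of view. For independent sampling, Davis and Drusvyatskiy (Ref. 6) obtained the rate $k^{-1/2}$, up to logarithms, for proximal mappings, uniformly on bounded sets. Tian and Royset (Ref. 7) showed that sampled subdifferentials of convex functions need not converge uniformly when $n\ge2$.

The closest results concern ridge integrands such as $|a^Tx|$ and $(a^Tx+b)_+$. For these, Matoušek (Ref. 8) and Siegel (Ref. 9) obtained the uniform error $O(k^{-1/2-3/(2n)})$ on an $n$-dimensional domain, matching a lower bound of Bourgain, Lindenstrauss, and Milman (Ref. 10). Siegel also approximated the gradients uniformly, with error $O(k^{-1/2-1/(2n)})$. For ridge integrands, then, selection beats sampling at every scale and in every dimension.

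General convex integrands behave differently. For $0<r\le1$, put $u=kr^{(n-1)/2}$ and

$$W(k,r)=\begin{cases}k^{-1/2-3/(2n)},& r\ge k^{-1/n},\\[2pt] (r/k)^{(n+3)/(2n+2)},& r\le k^{-1/n}\text{ and }u\ge1,\\[2pt] r\sqrt{(1+\log(1/u))/k},& u<1.\end{cases}\tag{4}$$

Our main result is that, for all $n,k\ge1$ and $0<r\le1$,

$$c\min\{r,W(k,r)\}\le e_n(k,r)\le C\min\{r,W(k,r)\}.\tag{5}$$

Here and below, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

The second and third cases of (4) determine the accuracy of solutions. Under quadratic growth, the optimal solution error, uniformly over possibly nonconvex $\psi$, has the following order.

| $n$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| error | $k^{-1}$ | $k^{-5/7}$ | $k^{-3/5}$ | $k^{-7/13}$ | $k^{-1/2}$ | $\sqrt{\log k/k}$ |

Uniformity in $\psi$ is what a proximal method needs, since it meets a new term $\psi=\frac12\|\cdot-z\|^2$ at each step. For $n\ge5$, these terms alone force the stated error. For $n\ge6$, no selection of scenarios is better than independent sampling by more than a constant factor in the worst case.

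Section 2 contains the key estimate, a covering bound for difference quotients of convex functions. In Section 3, we combine it with partial coloring to prove the upper bound in (5); the scheme of repeated reduction is that of Refs. 8 and 9. Section 4 gives matching polyhedral examples. Section 5 treats solutions and proximal mappings.

## 2. Covering Numbers of Difference Quotients

Let $F_1,\dots,F_M$ be convex 1-Lipschitz functions on $\Re^n$, and let $p_1,\dots,p_M$ be positive numbers with sum one. For $a\in\Re^M$, put

$$\|a\|_p=\Big(\sum_ip_ia_i^2\Big)^{1/2}.$$

Write $x=(y,t)\in\Re^{n-1}\times\Re$, and let $e$ be the last coordinate vector. For fixed $r\in(0,1]$, define

$$s_i(x)=[F_i(x+re)-F_i(x)]/r,\qquad s(x)=(s_i(x))_{i=1}^M,\qquad\bar s(x)=\sum_ip_is_i(x).$$

Each $s_i$ takes values in $[-1,1]$, is nondecreasing in $t$, and is $(2/r)$-Lipschitz. It is the derivative with respect to $t$ of the convex 1-Lipschitz function

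$$G_i(x)=(1/r)\int_0^rF_i(x+\tau e)\,d\tau.$$

Choose $g_i(x)\in\partial G_i(x)$ for each $x$. The last coordinate of $g_i(x)$ is $s_i(x)$, so we may write

$$\sum_ip_ig_i(x)=(\gamma(x),\bar s(x)),\qquad\zeta(x)=y+\gamma(x)\in\Re^{n-1}.$$

The map $\zeta$ is a partial version of Minty's parametrization (Ref. 11). Adding a normal vector to a point is also the device behind Dudley's approximation of convex bodies (Ref. 12).

**Lemma 2.1.** Let $x=(y,t)$ and $x'=(y',t')$.

(I) If $y=y'$, then $\|s(x)-s(x')\|_p^2\le2|\bar s(x)-\bar s(x')|$.

(II) If $\bar s(x)=\bar s(x')$, then $\|s(x)-s(x')\|_p^2\le\|\zeta(x)-\zeta(x')\|^2/(2r)$.

**Proof.** In case (I), the numbers $s_i(x)-s_i(x')$ have a common sign and modulus at most 2. This gives the conclusion.

For (II), we use the standard cocoercivity argument in the direction $e$. For every real $\tau$,

$$G_i(x')+g_i(x')^T(x+\tau e-x')\le G_i(x+\tau e)\le G_i(x)+\tau s_i(x)+\tau^2/r.$$

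The choice $\tau=r[s_i(x')-s_i(x)]/2$ yields

$$G_i(x)-G_i(x')-g_i(x')^T(x-x')\ge(r/4)[s_i(x)-s_i(x')]^2.$$

Add the same inequality with $x$ and $x'$ interchanged, and average with the weights $p_i$. Since $\bar s(x)=\bar s(x')$, the last coordinate contributes nothing. Hence,

$$(r/2)\|s(x)-s(x')\|_p^2\le[\gamma(x)-\gamma(x')]^T(y-y')\le\tfrac14\|\zeta(x)-\zeta(x')\|^2.\qquad\square$$

**Theorem 2.1.** For $0<\sigma\le1$, the set $\{s(x):x\in X\}$ can be covered by at most

$$C\sigma^{-(n+1)}r^{-(n-1)/2}$$

balls of radius $\sigma$ in the norm $\|\cdot\|_p$.

**Proof.** Let $G=\sum_ip_iG_i$. The limits

$$a_\pm=\lim_{t\to\pm\infty}\bar s(y,t)=\lim_{t\to\pm\infty}G(y,t)/t$$

lie in $[-1,1]$. They do not depend on $y$, because $G$ is Lipschitz. If $a_-<a_+$, then $\bar s$ attains every value of $(a_-,a_+)$ on every line parallel to $e$. If $a_-=a_+$, then $\bar s$ is constant. In both cases, there is a set $\Lambda$ of at most $C\sigma^{-2}$ values, each attained on every such line, such that every value of $\bar s$ is within $\sigma^2/8$ of $\Lambda$.

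Let $Y=[-1,1]^{n-1}\times\Re$. The map $\zeta$ sends $Y$ into $[-2,2]^{n-1}$. Partition this cube into at most $C(\sigma\sqrt r)^{-(n-1)}$ cells of diameter at most $\sigma\sqrt r/2$. For each $\lambda\in\Lambda$ and each cell, select one point $x''\in Y$ with $\bar s(x'')=\lambda$ and $\zeta(x'')$ in the cell, if such a point exists. At most $C\sigma^{-(n+1)}r^{-(n-1)/2}$ points are selected.

Given $x\in X$, move parallel to $e$ to a point $x'\in Y$ with

$$\bar s(x')\in\Lambda,\qquad|\bar s(x')-\bar s(x)|\le\sigma^2/8.$$

Let $x''$ be the selected point with the same level and cell as $x'$. The two parts of Lemma 2.1 give

$$\|s(x)-s(x')\|_p\le\sigma/2,\qquad\|s(x')-s(x'')\|_p\le\sigma/2.\qquad\square$$

By symmetry, Theorem 2.1 holds for every coordinate direction.

## 3. Scenario Reduction

Define

$$\Phi(u)=u^{-1/(n+1)}\quad(u\ge1),\qquad\Phi(u)=\sqrt{1+\log(1/u)}\quad(0<u\le1).$$

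This function is decreasing and satisfies $\Phi(u/2)\le2\Phi(u)$. Formula (4) can be written as

$$W(k,r)=\rho k^{-1/2}\Phi(k\rho^{(n-1)/2}),\qquad\rho=\min\{r,k^{-1/n}\}.\tag{6}$$

As $k$ increases, $\rho$ does not increase and $k\rho^{(n-1)/2}$ does not decrease. Hence,

$$W(M,r)\le\sqrt{k/M}\,W(k,r),\qquad M\ge k.\tag{7}$$

Since $X$ is convex, we also have

$$\operatorname{osc}(g,Nr)\le N\operatorname{osc}(g,r),\qquad N=1,2,\dots.\tag{8}$$

We use the partial coloring theorem of Lovett and Meka.

**Lemma 3.1.** Let $v_j\in\Re^m$ and $\lambda_j\ge0$ be finite or countable families with

$$\sum_j\exp(-\lambda_j^2/16)\le m/16.$$

Then there is $\chi\in[-1,1]^m$ such that $|\chi^Tv_j|\le\lambda_j\|v_j\|$ for all $j$, and $|\chi_i|=1$ for at least $m/2$ indices.

**Proof.** Theorem 4 of Ref. 13 gives this for finite families, with $|\chi_i|\ge1-\delta$ for any small $\delta>0$ in place of $|\chi_i|=1$. Compactness of $[-1,1]^m$ allows us to let $\delta\to0$ and to pass to countable families. □

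**Lemma 3.2.** Let $T\subset\Re^m$ lie in the Euclidean ball of radius $R$ about the origin. Suppose that, for each $\sigma\in(0,1]$, $T$ can be covered by at most $A\sigma^{-(n+1)}$ balls of radius $\sigma R$. Let $V\subset\Re^m$ have at most $m/32$ elements. Then there is $\chi\in[-1,1]^m$, orthogonal to $V$ and with at least $m/4$ entries equal to $-1$, such that

$$\sup_{a\in T}|\chi^Ta|\le CR\,\Phi(m/A).$$

**Proof.** Put

$$K=64A/m,\qquad K_+=\max\{K,1\},\qquad\sigma_j=2^{-j}\min\{1,K^{1/(n+1)}\},\quad j\ge0.$$

Let $T_j$ be the set of centers of a cover of radius $\sigma_jR$ in which every ball meets $T$. We can take

$$|T_j|\le(m/64)K_+2^{j(n+1)}.$$

Points of $T_0$ have norm at most $2R$. For $j\ge1$, each $a\in T_j$ has a parent $a'\in T_{j-1}$ with $\|a-a'\|\le3\sigma_jR$. Set

$$\lambda_j=4\sqrt{\log(K_+2^{j(n+2)})}.$$

Apply Lemma 3.1 with threshold 0 for the elements of $V$, threshold $\lambda_0$ for the elements of $T_0$, and threshold $\lambda_j$ for the differences $a-a'$ with $a\in T_j$. Its hypothesis holds because

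$$m/32+(m/64)\sum_{j\ge0}2^{-j}=m/16.$$

Following the parents back to $T_0$, we obtain, for every $a\in\bigcup_jT_j$,

$$|\chi^Ta|\le2R\lambda_0+3R\sum_{j\ge1}\lambda_j\sigma_j.$$

The same bound holds on $T$, which lies in the closure of this union.

If $K\le1$, then $\lambda_0=0$, and the bound is at most $CRK^{1/(n+1)}$. If $K>1$, it is at most $CR\sqrt{1+\log K}$. In both cases, it is at most $CR\Phi(1/K)\le CR\Phi(m/A)$. Finally, replace $\chi$ by $-\chi$ if necessary. □

In the setting of Section 2, write $f^p=\sum_ip_iF_i$.

**Lemma 3.3.** If $M\ge128$ and $0<r\le1$, there is a probability vector $p'$ with at most $7M/8$ nonzero entries such that

$$\operatorname{osc}(f^{p'}-f^p,r)\le CW(M,r).$$

**Proof.** Let $I=\{i:p_i\le2/M\}$ and $m=|I|$, so that $m\ge M/2$. Define $D:\Re^M\to\Re^I$ by $Da=(p_ia_i)_{i\in I}$. Then

$$\|Da\|\le\sqrt{2/M}\,\|a\|_p.$$

Put $\mathbf F=(F_1,\dots,F_M)$ and

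$$\rho=\min\{r,M^{-1/n}\},\qquad\rho_j=2^{-j}\rho,\qquad R=\rho\sqrt{2/M}.$$

Let $T$ consist of all vectors

$$2^{j/4}D[\mathbf F(x+\rho_je)-\mathbf F(x)],$$

where $j\ge0$, $x\in X$, and $e$ is any coordinate vector. The vectors with index $j$ have norm at most $2^{-3j/4}R$.

Fix $\sigma\in(0,1]$. One ball of radius $\sigma R$ covers all the vectors with $2^{3j/4}\sigma>1$. For each remaining $j$, Theorem 2.1 gives a cover by at most

$$C(2^{3j/4}\sigma)^{-(n+1)}\rho_j^{-(n-1)/2}=C2^{-j(n+5)/4}\sigma^{-(n+1)}\rho^{-(n-1)/2}$$

such balls. Summing over $j$, we see that $T$ satisfies the hypothesis of Lemma 3.2 with $A=C\rho^{-(n-1)/2}$.

Choose a grid $\Gamma\subset X$ of at most $M/128$ points such that every point of $X$ is within $CM^{-1/n}$ of $\Gamma$. Let $V$ consist of $D(1,\dots,1)$ and the vectors $D\mathbf F(x)$, $x\in\Gamma$. Then $|V|\le M/64\le m/32$.

Take $\chi$ from Lemma 3.2. Put $p_i'=(1+\chi_i)p_i$ for $i\in I$, and $p_i'=p_i$ otherwise. This is a probability vector with at least $M/8$ zero entries. The function $E=f^{p'}-f^p$ vanishes on $\Gamma$. By (6), it satisfies

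$$|E(x+\rho_je)-E(x)|\le C2^{-j/4}W(M,r),\qquad x\in X,\ j\ge0.$$

Every number in $[0,\rho]$ is a finite or infinite sum of distinct $\rho_j$. Since $E$ is continuous, its increment along any segment in $X$ that is parallel to an axis and has length at most $\rho$ is at most $CW(M,r)$ in modulus. Changing one coordinate at a time gives

$$\operatorname{osc}(E,\rho)\le CW(M,r).$$

This proves the lemma if $r=\rho$. Otherwise, $\rho=M^{-1/n}$. Then (8) and $E|_\Gamma=0$ give $\sup_X|E|\le CW(M,r)$, and the conclusion follows again. □

**Theorem 3.1.** Suppose that (A) holds. For every $k\ge1$ and $r\in(0,1]$, there is a $k$-scenario approximation with

$$\operatorname{osc}(f-f_k,r)\le C\min\{r,W(k,r)\}.$$

**Proof.** Every $f_k$ satisfies $\operatorname{osc}(f-f_k,r)\le2r$. If $k<128$, then $W(k,r)\ge cr$, and there is nothing more to prove.

Let $k\ge128$ and $\epsilon=W(k,r)$. Apply the law of large numbers at the points of a finite $\epsilon$-net of $X$. By the Lipschitz property, some finite average of scenarios is within $3\epsilon$ of $f$ throughout $X$.

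Starting from this average, apply Lemma 3.3 and discard zero weights until at most $k$ scenarios remain. The sizes $M$ at which the lemma is applied all exceed $k$, and each is at most $7/8$ of the preceding one. By (7), the total error is at most

$$6\epsilon+CW(k,r)\sum_{j\ge0}(7/8)^{j/2}\le CW(k,r).\qquad\square$$

## 4. Lower Bounds

Put $d=n-1$. We need two auxiliary results. The first is proved by the Fourier method of discrepancy theory; see Refs. 10 and 14.

For an integer $q\ge1$, let $\Pi$ be the set of the $q^n$ pairs $\pi=(a,b)\in\Re^d\times\Re$ whose coordinates belong to $\{0,1/q,\dots,(q-1)/q\}$. Define

$$\varphi_\pi(v)=1+b+a^Tv,\qquad\delta=1/(4q).$$

On $[0,1]^d$, we have $1\le\varphi_\pi\le n+1$.

**Lemma 4.1.** For any real numbers $\alpha_\pi$, the function

$$H(v,\tau)=\sum_{\pi\in\Pi}\alpha_\pi\big(\delta-|\tau-\varphi_\pi(v)|\big)_+$$

satisfies $|H(v,\tau)|\ge cq^{-3/2}\|\alpha\|$ at some point of $[0,1]^d\times[3/4,n+2]$.

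**Proof.** Write $\mathbf e(\theta)$ for the complex exponential of period one. The Fourier transform of $H(v,\cdot)$ at frequency $\nu$ is

$$\kappa(\nu)\sum_{(a,b)\in\Pi}\alpha_{a,b}\,\mathbf e(-\nu(1+b+a^Tv)),$$

where $\kappa$ is the transform of $(\delta-|\tau|)_+$. Thus $\kappa(\nu)=\delta^2\operatorname{sinc}^2(\delta\nu)$, with the normalized sinc function. In particular, $\kappa(\nu)\ge\delta^2/3$ for $q\le\nu\le2q$.

For such $\nu$, the cube $[0,q/\nu]^d$ lies in $[0,1]^d$ and has volume at least $2^{-d}$. On this cube, the functions $\mathbf e(-\nu a^Tv)$ are orthogonal for distinct $a$. The functions $\mathbf e(-\nu b)$ are orthogonal on $[q,2q]$ for distinct $b$. Plancherel's theorem therefore gives

$$\int_{[0,1]^d}\int_\Re H^2\,d\tau\,dv\ge c\delta^4\int_q^{2q}\sum_a\Big|\sum_b\alpha_{a,b}\,\mathbf e(-\nu b)\Big|^2d\nu=c\delta^4q\|\alpha\|^2.$$

For $v\in[0,1]^d$, the function $H(v,\cdot)$ vanishes outside $[3/4,n+2]$. The conclusion follows. □

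The second result rests on the classical embedding of $\ell_2^b$ into $\ell_1^{O(b)}$ by random signs.

**Lemma 4.2.** For integers $1\le L\le k$, there is a matrix $(\varepsilon_{ij})$ with entries $\pm1$, with $2k$ rows and at most $192k2^L$ columns, such that

$$\max_j\Big|\sum_iw_i\varepsilon_{ij}\Big|\ge c\sqrt{L/k}\,\|w\|_1,\qquad w\in\Re^{2k}.$$

**Proof.** Put $b=\lceil2k/L\rceil\le3k/L$ and $N=64b$. Let $\xi_1,\dots,\xi_N$ be independent uniform sign vectors in $\Re^b$. The symmetrization and contraction inequalities (Ref. 15) give

$$\mathbb E\sup_{\|v\|\le1}\Big|\frac1N\sum_l|\xi_l^Tv|-\mathbb E|\xi_1^Tv|\Big|\le4\,\mathbb E\Big\|\frac1N\sum_l\xi_l\Big\|\le4\sqrt{b/N}=\frac12.$$

Khintchine's inequality gives $\mathbb E|\xi_1^Tv|\ge\|v\|/\sqrt3$. Hence, for some realization,

$$\frac1N\sum_l|\xi_l^Tv|\ge(1/\sqrt3-1/2)\|v\|,\qquad v\in\Re^b.$$

Take as columns the vectors $(\pm\xi_l,\dots,\pm\xi_l)\in\Re^{Lb}$, for all $l$ and all $2^L$ choices of signs, truncated to their first $2k$ entries. Pad $w$ with zeros and split it into blocks $w^1,\dots,w^L\in\Re^b$. The maximum in the statement equals

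$$\max_l\sum_{h=1}^L|\xi_l^Tw^h|\ge c\sum_{h=1}^L\|w^h\|\ge c\|w\|_1/\sqrt b.\qquad\square$$

Our examples use the curvature of $\|y\|^2$ to place unrelated structures in separate small regions. Tian and Royset (Ref. 7) used a quadratic term in a similar way to encode random bits in subgradients.

**Theorem 4.1.** For every $k\ge1$ and $r\in(0,1]$, there is an integrand satisfying (A), with $2k$ equally likely polyhedral scenarios, such that every linear combination $f_k$ of at most $k$ of them satisfies

$$\operatorname{osc}(f-f_k,r)\ge c\min\{r,W(k,r)\}.$$

Together with Theorem 3.1, this proves (5).

**Proof.** It suffices to construct $C_0$-Lipschitz examples on the cube $C_0X$, where $C_0\ge1$ depends only on $n$. Indeed, the substitution

$$F(x,\omega)\longmapsto C_0^{-2}F(C_0x,\omega)\tag{9}$$

restores (A), shortens distances, and divides increments by $C_0^2$.

Write $f-f_k=\sum_iw_iF_i$. At least $k$ of the $w_i$ equal $1/(2k)$, so

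$$\|w\|\ge1/(2\sqrt k),\qquad\|w\|_1\ge1/2.\tag{10}$$

Recall that $u=kr^{d/2}$.

*Case 1: $r\le k^{-1/n}$ and $u\ge1$.* Set

$$q=\lceil2u^{2/(n+1)}\rceil,\qquad S=\sqrt{qr}.$$

Let $B$ be the least of the numbers $1,2,4,\dots$ with $Bq^n\ge2k$. We have

$$S^2\le3(kr^n)^{2/(n+1)}\le3.$$

If $B>1$, then

$$BS^d\le4kq^{-n}(qr)^{d/2}=4uq^{-(n+1)/2}\le4.$$

We can therefore choose $y_1,\dots,y_B\in\Re^d$ of norm at most $C$, with mutual distances at least $3nS$. If $n=1$, then $B=1$ and the variable $y$ is absent.

Let $(h_{\beta j})$ be a $B\times B$ Hadamard matrix whose first column consists of ones, and put $\theta_{\beta j}=(1+h_{\beta j})/2$. For $\pi\in\Pi$ and $1\le\beta\le B$, define

$$F_{\pi,\beta}(y,t)=\max_{1\le j\le B}\Big[2y_j^Ty-\|y_j\|^2+\max\big\{t,\ \theta_{\beta j}S^2\varphi_\pi((y-y_j)/S)\big\}\Big].\tag{11}$$

These functions are polyhedral, convex, and $C$-Lipschitz. Use any $2k$ of the pairs $(\pi,\beta)$ as scenarios, and put $w_{\pi,\beta}=0$ for the others.

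Suppose that $y=y_j+Sv$ with $v\in[0,1]^d$. We claim that the $j$th term attains the maximum in (11). That term is at least $\|y\|^2+t_+-dS^2$. For $l\ne j$, the vector $v'=(y-y_l)/S$ has norm at least $2n$, and the $l$th term is at most

$$\|y\|^2+t_++S^2\big(2+\sqrt d\,\|v'\|-\|v'\|^2\big)\le\|y\|^2+t_++S^2(2-2n^2).$$

Since $2n^2-2\ge d$, the claim follows.

For $\tau\ge3/4$, take the central second difference of $f-f_k$ in $t$, with step $S^2\delta=r/4$, at the point $(y_j+Sv,S^2\tau)$. By the claim, it equals

$$S^2\sum_\pi\alpha_\pi^{(j)}\big(\delta-|\tau-\varphi_\pi(v)|\big)_+,\qquad\alpha_\pi^{(j)}=\sum_\beta w_{\pi,\beta}\theta_{\beta j}.\tag{12}$$

Since $2\alpha_\pi^{(j)}-\alpha_\pi^{(1)}=\sum_\beta w_{\pi,\beta}h_{\beta j}$, orthogonality gives

$$\frac1B\sum_j\|2\alpha^{(j)}-\alpha^{(1)}\|^2=\|w\|^2.$$

Thus $\|\alpha^{(j)}\|\ge\|w\|/3$ for some $j$. By Lemma 4.1 and (10), at some point of norm at most $C$, the modulus of (12) is at least

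$$cS^2q^{-3/2}k^{-1/2}=cr(qk)^{-1/2}\ge cW(k,r).$$

A second difference is the difference of two increments, here of length $r/4$. This settles Case 1.

*Case 2: $r\ge k^{-1/n}$.* Use the example of Case 1 for the distance $k^{-1/n}$. The value of $W$ is the same, and $\operatorname{osc}(g,r)$ is nondecreasing in $r$.

*Case 3: $u<1$.* Here $n\ge2$. Take the matrix of Lemma 4.2 with

$$L=\min\{k,\lceil\log_2(1+1/u)\rceil\}.\tag{13}$$

It has at most $384(1+u)r^{-d/2}$ columns. To each column $j$, we can therefore assign a point $y_j\in\Re^d$ of norm at most $C$, with mutual distances at least $3\sqrt r$. Define

$$F_i(y,t)=\max_j\big[2y_j^Ty-\|y_j\|^2+\varepsilon_{ij}t\big],\qquad1\le i\le2k.$$

These functions are polyhedral, convex, and $C$-Lipschitz. If $\|y-y_j\|\le\sqrt r$ and $l\ne j$, then $\|y-y_l\|^2-\|y-y_j\|^2\ge3r$. Consequently,

$$F_i(y,t)=2y_j^Ty-\|y_j\|^2+\varepsilon_{ij}t\quad\text{for }\|y-y_j\|\le\sqrt r,\ |t|\le r.\tag{14}$$

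By Lemma 4.2 and (10), some $j$ satisfies

$$\Big|\sum_iw_i\varepsilon_{ij}\Big|\ge c\sqrt{L/k}.\tag{15}$$

The increment of $f-f_k$ from $(y_j,0)$ to $(y_j,r)$ then has modulus at least

$$cr\sqrt{L/k}\ge c\min\{r,W(k,r)\}.\qquad\square$$

**Remark 4.1.** Each scenario function above is the optimal value of a linear program, so the lower bound holds for two-stage stochastic linear programs. For $n\ge2$ and sufficiently small $r$, it equals $cr$. Hence, in the worst case, no selection of scenarios makes the Lipschitz constant of $f-f_k$ tend to zero. This is why we work at a positive scale $r$.

## 5. Solutions and Proximal Mappings

Call $\psi:X\to\Re\cup\{\infty\}$ *admissible* if (1) has a finite optimal value $v^*$ and a nonempty solution set $X^*$, and

$$f(x)+\psi(x)-v^*\ge\tfrac12\operatorname{dist}(x,X^*)^2,\qquad x\in X.\tag{16}$$

Convexity of $\psi$ is not required. For $k\ge2$, put

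$$\eta=\eta_n(k)=\begin{cases}k^{-(n+3)/(3n+1)},&n\le5,\\ \sqrt{\log k/k},&n\ge6.\end{cases}$$

**Lemma 5.1.** We have $c\eta^2\le\min\{\eta,W(k,\eta)\}\le C\eta^2$.

**Proof.** Let $u=k\eta^{(n-1)/2}$. If $n\le5$, then

$$\eta\le k^{-1/n},\qquad u=k^{(5-n)(n+1)/(6n+2)}\ge1.$$

The second case of (4) gives $W(k,\eta)=\eta^2$. If $n\ge6$, then

$$u=k^{(5-n)/4}(\log k)^{(n-1)/4}.\tag{17}$$

For large $k$, we have $u<1$, and $1+\log(1/u)$ lies between two constant multiples of $\log k$. The third case of (4) then shows that $W(k,\eta)$ has order $\eta^2$. The remaining values of $k$ affect only the constants. Finally, $\eta^2\le\eta$. □

**Theorem 5.1.** Let $k\ge2$.

(I) Under (A), there is one $k$-scenario approximation $f_k$ with the following property. For every admissible $\psi$ and every $\hat x\in X$ that minimizes $f_k+\psi$ to within $\eta^2$,

$$\operatorname{dist}(\hat x,X^*)\le C\eta,\qquad f(\hat x)+\psi(\hat x)-v^*\le C\eta^2.$$

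(II) There is an integrand satisfying (A) with the following property. For every $k$-scenario approximation $f_k$, there are an admissible $\psi$, finite at exactly two points, and a minimizer $\hat x$ of $f_k+\psi$ such that

$$\operatorname{dist}(\hat x,X^*)\ge c\eta,\qquad f(\hat x)+\psi(\hat x)-v^*\ge c\eta^2.$$

**Proof.** Write $E=f-f_k$.

(I) By Theorem 3.1 and Lemma 5.1, we can choose $f_k$ with $\operatorname{osc}(E,\eta)\le C\eta^2$. For any $x^*\in X^*$, the choice of $\hat x$ and (8) give

$$f(\hat x)+\psi(\hat x)-v^*\le E(\hat x)-E(x^*)+\eta^2\le C\eta(\|\hat x-x^*\|+\eta).$$

Let $\Delta=\operatorname{dist}(\hat x,X^*)$. Taking the infimum over $x^*$ and using (16), we obtain

$$\Delta^2/2\le f(\hat x)+\psi(\hat x)-v^*\le C\eta(\Delta+\eta).$$

Both conclusions follow.

(II) By Theorem 4.1 and Lemma 5.1, there is an integrand for which every $f_k$ satisfies $\operatorname{osc}(E,\eta)\ge c_1\eta^2$, where $c_1>0$ depends only on $n$. Fix an integer $N\ge\max\{2,9/c_1\}$, and put $r=\eta/N\le1/2$. By (8),

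$$\operatorname{osc}(E,r)\ge c_1Nr^2\ge9r^2.$$

Take two points attaining this oscillation, and a third point of $X$ at distance $2r$ from the first. Pairing the third point with one of the other two, we find $x^*,\hat x\in X$ such that

$$r\le\|\hat x-x^*\|\le3r,\qquad E(\hat x)-E(x^*)\ge9r^2/2\ge\tfrac12\|\hat x-x^*\|^2.$$

Define $\psi(x)=\frac12\|x-x^*\|^2-f(x)$ at these two points, and $\psi=\infty$ elsewhere. Then $\psi$ is admissible, $X^*=\{x^*\}$, and $\hat x$ minimizes $f_k+\psi$. Its distance from $X^*$ is at least $r$, and its optimality gap is at least $r^2/2$. □

For a convex function $g:\Re^n\to\Re$, denote the proximal mapping over $X$ by

$$J_g(z)=\operatorname{argmin}\{g(x)+\tfrac12\|x-z\|^2:x\in X\}.$$

With the same ranges as in (3), let

$$P_n(k)=\sup_{(\Omega,\mathscr P,F)}\ \inf_{f_k}\ \sup_{z\in\Re^n}\|J_f(z)-J_{f_k}(z)\|.$$

**Theorem 5.2.** Let $k\ge2$. Then $P_n(k)\le C\eta_n(k)$ for all $n$, and $P_n(k)\ge c\eta_n(k)$ for $n\ge5$. In particular, $P_n(k)=o(k^{-1/2})$ if and only if $n\le4$.

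**Proof.** By strong convexity, $\psi=\frac12\|\cdot-z\|^2$ is admissible for every $z$. The upper bound follows from Theorem 5.1(I).

Let $n\ge5$ and $r=\eta$. Then $u=kr^{d/2}$ equals 1 if $n=5$, and it is bounded in terms of $n$ if $n\ge6$, by (17). Boundedness of $u$ is all that is needed to place the points $y_j$ in Case 3 of Theorem 4.1. We therefore obtain functions satisfying (14) and (15). By (13) and (17), we have $L=1$ for $n=5$ and $L\ge c\log k$ for $n\ge6$. In both cases, $\sqrt{L/k}\ge c\eta$.

We work on a cube $C_0X$ whose interior contains all the regions in (14). This suffices, because the substitution (9) divides proximal centers and proximal points by $C_0$.

Given $f_k$, choose $j$ as in (15), and put

$$x^*=(y_j,0),\qquad z=x^*+\nabla f(x^*).$$

Then $J_f(z)=x^*$. If $\|J_{f_k}(z)-x^*\|\ge r$, we are done. Otherwise, $J_{f_k}(z)$ is interior to the region (14), where $f_k$ is affine. The weights of $f$ and of $f_k$ both sum to one, so the optimality condition gives

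$$J_{f_k}(z)-x^*=\nabla f(x^*)-\nabla f_k(x^*)=\Big(0,\sum_iw_i\varepsilon_{ij}\Big).$$

By (15), this vector has norm at least $c\eta$. □

**Remark 5.1.** Draw $k\ge2$ scenarios independently and give them equal weights. Hoeffding's inequality, applied to the pairs at distance at most $3r$ in an $(r/k)$-net of $X$, gives

$$\operatorname{osc}(f-f_k,r)\le Cr\sqrt{\log(k/r)/k}$$

with probability at least $1-1/k$. For $n\ge6$ and $r=\eta$, this is $O(\eta^2)$. Independent sampling then satisfies the conclusion of Theorem 5.1(I), and it is optimal in the worst case by Theorem 5.2. For $n\le4$, sampling is not optimal, since its solution error has order $k^{-1/2}$ even for linear integrands.

**Remark 5.2.** Our upper bounds concern the size of the approximating program. The selection uses knowledge of $F$ and $\mathscr P$, and we do not bound the work needed to carry it out. For $n\le4$, the lower bound in Theorem 5.1 uses a nonconvex feasible set. We do not know whether the exponents $5/7$, $3/5$, and $7/13$ remain optimal when only proximal terms $\psi$ are allowed.
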